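# Grid-Based Algorithms for Partially Observable Markov Decision Processes: Paying for Surprises Instead of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a $(1+\epsilon)$-approximation algorithm for Stochastic Shortest-Path problems in belief space. For a fixed number of states, its running time is *polylogarithmic* in the horizon and polynomial in the expected number of *surprises* between two moments at which the state is known. This number is at most the entropy of the belief trajectory between those moments, and it is zero when there is no sensing or when sensing is all-or-nothing. For these two classes we obtain a fully polynomial approximation scheme for every fixed number of states, whereas earlier guarantees are exponential in the length of the input. With arbitrarily many states, and up to exponentially many surprises, the running time drops from doubly to singly exponential and the problem is EXPTIME-complete. The algorithm places a non-uniform grid on transition matrices instead of beliefs.

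## 1. Introduction

Many planning tasks ask an agent to reach a goal cheaply while it is unsure of its own state. Such tasks are undiscounted Partially Observable Markov Decision Processes (POMDPs), also known as Stochastic Shortest-Path (SSP) problems in belief space. Nothing in the model keeps their horizon short. An optimal policy may need exponentially many steps with two non-goal states, and doubly exponentially many in general (Chatterjee, Chmelík, Gupta, & Kanodia, 2016).

Bonet (n.d.) solves these problems by rounding beliefs to a grid that keeps different supports apart. He leaves open the error of the undiscounted algorithm, and asks for non-uniform grids that use few points and still carry guarantees. The difficulty is that a rounding error is made at every step. The usual remedy is a mesh smaller than the reciprocal of the horizon, which makes the grid exponentially large even in fixed dimension.

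In this paper we show that steps are the wrong thing to count. While the belief follows its most likely course, all the rounding errors together amount to polylogarithmically many single errors, provided that we round transition matrices to a fixed *relative* precision. Returns to a known state are almost free as well. Only the remaining events, which we call surprises, must be paid for one at a time.

The first of these facts comes from an unrelated area. Steinberger (2013), sharpening Brody and Verbin (2010), proved that a branching program of bounded width cannot detect an inverse-polylogarithmic bias in its coins. We adapt his argument to products of stochastic matrices. The algorithm and its consequences are, as far as we know, new even for problems without observations.

Section 2 defines the model, reviews earlier algorithms and states the main theorem. Section 3 proves the perturbation bounds. Section 4 gives the algorithm and its guarantees, and Section 5 draws the consequences. Section 6 says what remains open.

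## 2. Preliminaries

### 2.1 Stochastic Shortest-Path Problems in Belief Space

A problem consists of

- (S1) states $S=\{1,\dots,n\}$ and a goal $t\notin S$,
- (S2) a set $U(i)\subseteq U$ of applicable controls for each $i\in S$, where $U$ is finite,
- (S3) transition probabilities $p(i,u,j)$ for $j\in S\cup\{t\}$,
- (S4) probabilities $q(j,u,o)$ of observing $o\in Z=\{1,\dots,|Z|\}$ on entering $j\in S$ under $u$, and
- (S5) costs $g(i,u)\ge 1$.

The data are rational and have total length $\ell$. Any positive costs can be scaled to satisfy (S5). The process stops at $t$. If the arrival at $t$ were hidden, with every control applicable and free there, the optimal cost would be the same.

A control may be used at a belief only if it is applicable throughout the support of that belief. Let $J^*(x)$ be the least expected total cost from belief $x$. There is an optimal stationary policy $\mu^*$ on beliefs (Bertsekas, 1995), and we fix one. The beliefs that it reaches with positive probability are *relevant*.

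A belief is *certain* if its support is a single state, and we identify it with that state. We assume that the initial belief is the certain belief $1$. Any other initial belief can be produced by one extra state and one extra step of cost 1, at the price of halving $\epsilon$.

For a support $X\subseteq S$, let
$$X^{u,o}=\{j\in S:\ p(i,u,j)\,q(j,u,o)>0\text{ for some }i\in X\}.$$
Call $X$ *safe* if $J^*$ is finite on the beliefs with support $X$. The empty set counts as safe. A control is *safe at $X$* if it is applicable throughout $X$ and every $X^{u,o}$ is safe. The *fallback policy* tracks the support and picks a safe control uniformly at random.

**Lemma 1 (Chatterjee et al., 2016)** *The safe supports can be computed in time $2^{O(n)}\mathrm{poly}(\ell)$. From every state of every safe support, the expected cost of the fallback policy is at most $2^{2^{O(n)}\ell}$.*

Proof: Consider the graph on the at most $m=n2^n$ pairs $(i,X)$ with $i\in X$. A policy of finite cost uses only safe controls and reaches $t$ from every state of its support. So from every pair with $X$ safe, a path of at most $m$ safe controls leads to $t$. The fallback policy follows it with probability at least $(p_{\min}^2/|U|)^m$, where $p_{\min}$ is the least positive probability in the data. This gives the bound.

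The same argument shows that a family of supports is safe whenever each of its pairs can reach $t$ by controls that surely stay in the family. The largest such family is found by repeatedly deleting supports that fail this condition. □

Throughout, $B\ge2$ is a given bound on all the costs $g(i,u)$ and on these fallback costs. It also bounds $J^*$ on safe supports, and hence the expected number of steps of $\mu^*$. We call $B$ the *horizon bound*. By Lemma 1 we can always take $\log B\le 2^{O(n)}\ell$.

### 2.2 Earlier Algorithms

Exact algorithms update a set of vectors once per step of the horizon (Smallwood & Sondik, 1973; Cassandra, Littman, & Zhang, 1997). Grid-based algorithms replace the belief space by a finite set (Lovejoy, 1991; Bonet, n.d.). Their standard analysis needs a number of points that is a power of the horizon (Even-Dar, Kakade, & Mansour, 2005).

For undiscounted problems, Chatterjee et al. (2016) approximate $J^*$ by solving a finite-horizon problem of doubly exponential length. Horák, Bošanský, and Chatterjee (2018) give a convergent heuristic search. For fixed $n$, none of these guarantees is better than polynomial in $B$, even without observations.

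### 2.3 Surprises

**Definition 1** *An* episode *from belief $x$ is a run of $\mu^*$ up to the first step that leads to the goal or to a certain belief. Among the uncertain beliefs that can follow a given belief under $\mu^*$, fix a most probable one and call it* expected. *A* surprise *is a step to any other uncertain belief. An integer $R\ge1$ is a* surprise bound *if, from every relevant belief, the expected number of surprises in an episode is at most $R$.*

Each particular surprise has conditional probability at most $1/2$. So the expected number of surprises is at most the Shannon entropy, in bits, of the sequence of beliefs in the episode. It is also at most $B$. The main result of the paper is the following.

**Theorem 2** *Given a problem, a horizon bound $B$, a surprise bound $R$ and $\epsilon\in(0,1]$, one can decide whether $J^*(1)$ is finite. If it is, one can compute a policy of expected cost at most $(1+\epsilon)J^*(1)$, and an estimate of $J^*(1)$ within a factor $1+\epsilon$. The running time is*
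$$\mathrm{poly}(\ell)\cdot\Big(\frac{R|Z|}{\epsilon}\Big)^{O(n^2)}\Big(\log\frac{nBR|Z|}{\epsilon}+2\Big)^{O(n^3)}.$$

## 3. Basic Mathematical Results

Fix an integer $T\ge1$ and a number $\theta\in(0,1/2]$, and let
$$L=\lceil\log_2(T^2/\theta)\rceil+1 .$$
A *chain of width $N$* is a time-dependent Markov chain $s_0,\dots,s_m$, with $m\le T$ and $s_0$ fixed, in which each $s_k$ ranges over a set of at most $N$ states. It comes with a payoff $f(s_m)\in[\theta,1]$. Let $v_k(a)$ be the expected payoff from state $a$ at time $k$. The *variation* of the chain is
$$\sum_{k=1}^m E\,\big|v_k(s_k)-v_{k-1}(s_{k-1})\big| .$$
For a general bounded martingale this sum can be of order $\sqrt T$. Bounded width makes it exponentially smaller.

**Theorem 3** *The variation of a chain of width $N$ is at most $(3L)^N\,E f(s_m)$.*

Remarks: Additive versions for branching programs are due to Steinberger (2013); see also Chattopadhyay, Hatami, Reingold, and Tal (2018). Step 2 below follows Steinberger's induction on the width. We include a proof because we need arbitrary transition probabilities and a bound relative to the expected payoff.

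Proof: Let $\Phi(N)$ be the supremum of the ratio of variation to expected payoff over chains of width $N$. Then $\Phi(1)=0$. Call a chain *binary* if every row of every transition matrix is the average of two point masses, possibly equal. Let $\Phi_2(N)$ be the supremum over binary chains.

*Step 1: $\Phi(N)\le2\Phi_2(N)$.* For every time $k$ and state $a$, draw two independent successors $F_k(a)$ and $F'_k(a)$. Let $\omega$ denote all these draws. They define a binary chain, which moves to either successor with probability $1/2$. Averaging over $\omega$ gives back the original chain.

The value function $v_k^\omega$ of the binary chain depends only on the draws after time $k$, and its mean is $v_k$. Writing $s=s_{k-1}$ and using Jensen's inequality twice,
$$E|v_k(s_k)-v_{k-1}(s)|\le E|v_k(F_k(s))-v_k(F'_k(s))|\le E|v^\omega_k(F_k(s))-v^\omega_k(F'_k(s))| .$$
The right side is twice the mean of the $k$-th term in the variation of the binary chain. Summing over $k$ proves the claim.

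*Step 2: $\Phi_2(N)\le L\,(\Phi(N-1)+3)$ for $N\ge2$.* Realize a binary chain as $s_k=G_k(s_{k-1})$, where the random maps $G_k$ use an independent coin for each time and state. Call a time *active* if some row has two different successors. Other times contribute nothing to the variation.

At an active time, the image of $G_k$ has fewer than $N$ points with probability at least $1/2$. Indeed, a map with $N$ image points is a bijection, and flipping the coin of a fixed row with two successors destroys this property.

Number the active times consecutively. Fix a residue class of these numbers modulo $L$, and call its times *live*. Let $\omega$ now denote the maps at all other times, and condition on $\omega$. For live $k$, the functions $v^\omega_k$ and $v^\omega_{k-1}$ depend only on maps after time $k$. They are independent of $(s_{k-1},s_k)$, and their means are $v_k$ and $v_{k-1}$. By Jensen's inequality, the live terms of the original variation sum to at most the mean variation of the conditioned chain.

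There are $L-1$ active times between consecutive live times. Except with probability $T2^{-(L-1)}\le\theta/T$, every such gap contains a time whose map has fewer than $N$ image points. The exceptional event contributes at most $T\cdot\theta/T\le Ef$.

Outside that event, look at the conditioned chain only at time $0$ and at one such time in each gap. Use $v^\omega$ at the last of these times as the payoff. This is a chain of width $N-1$ with expected payoff $E[f\mid\omega]$. Since the conditioned chain is deterministic at times that are not live, its increments are those of all the live times except the last. The last increment is a difference of two nonnegative variables with mean $E[f\mid\omega]$. So the conditioned chain has variation at most $(\Phi(N-1)+2)\,E[f\mid\omega]$. Averaging over $\omega$ and adding the $L$ classes proves the claim.

The two steps give $\Phi(N)+3\le3L(\Phi(N-1)+3)$. Hence $\Phi(N)\le3(3L)^{N-1}\le(3L)^N$. □

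**Corollary 4** *Let $A_1\cdots A_m$ and $\tilde A_1\cdots\tilde A_m$ be products of $m\le T$ stochastic matrices with at most $N$ rows and columns. Suppose that, entry by entry,*
$$|\tilde A_k-A_k|\le\delta_1\min\{A_k,\tilde A_k\}+\tau_1 .$$
*Then for every $i$ and every vector $f$ with entries in $[\theta,1]$,*
$$\left|\ln\frac{(\tilde A_1\cdots\tilde A_mf)(i)}{(A_1\cdots A_mf)(i)}\right|\le\delta_1(3L)^N+\frac{TN\tau_1}{\theta}.$$

Proof: Consider the chain started at $i$ with matrices $(1-\lambda)A_k+\lambda\tilde A_k$. Let $w(\lambda)\ge\theta$ be its expected payoff and $x_k$ the law of $s_k$. The rows of $\tilde A_k-A_k$ sum to zero, so
$$w'(\lambda)=\sum_{k,a,b}x_{k-1}(a)\,(\tilde A_k-A_k)(a,b)\,\big(v_k(b)-v_{k-1}(a)\big).$$
Its absolute value is at most $\delta_1$ times the variation, plus $TN\tau_1$. Apply Theorem 3, divide by $w(\lambda)$ and integrate over $[0,1]$. □

For stationary chains even the logarithms disappear. The next lemma is a variant of the classical entrywise perturbation bounds (O'Cinneide, 1993).

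**Lemma 5** *Let $\kappa\le1/4$ and $\zeta=\kappa/(64nB)$. Let $(c,p)$ and $(\tilde c,\tilde p)$ be the nonnegative costs and the transition probabilities of two stationary chains on at most $n$ states and the goal $t$. Suppose that*
$$c\ge\tfrac12,\qquad \tilde c\le e^\kappa c,\qquad|\tilde p-p|\le\kappa\tilde p+4\zeta .$$
*If the expected total cost $V$ of the first chain is at most $2B$ at every state, then that of the second is at most $e^{5n\kappa}V$.*

Proof: Fix a state $i$ and let $\Delta_j=V(j)-V(i)$, with $V(t)=0$. Since $\sum_jp(i,j)\Delta_j=-c(i)$,
$$\sum_j\tilde p(i,j)\,(\Delta_j-\kappa|\Delta_j|)\le-c(i)+(n+1)\cdot4\zeta\cdot2B\le-c(i)+\kappa/4\le-e^{-2\kappa}\tilde c(i).$$

Let $\psi$ be the concave piecewise linear function on $[0,\infty)$ with $\psi(0)=0$, breakpoints at the positive values of $V$, and final slope 1, whose left slope at each breakpoint is $\frac{1+\kappa}{1-\kappa}$ times its right slope. If $\sigma\ge1$ is the mean of the two slopes at $V(i)$, then
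$$\psi(V(j))-\psi(V(i))\le\sigma(\Delta_j-\kappa|\Delta_j|).$$
Hence $W=e^{2\kappa}\psi\circ V$ satisfies $W(i)\ge\tilde c(i)+\sum_j\tilde p(i,j)W(j)$. Iterating this inequality shows that $W$ bounds the cost of the second chain. Finally, $\frac{1+\kappa}{1-\kappa}\le e^{3\kappa}$ gives $W\le e^{(3n+2)\kappa}V$. □

## 4. A Grid-Based Algorithm over Transition Matrices

The algorithm builds long plans by composing shorter ones, as in planning with option models (Silver & Ciosek, 2012). It keeps one plan per grid point, as in classical approximation schemes (Ibarra & Kim, 1975). Section 3 is what allows the grid to be coarse.

Besides $B$ and $\epsilon$, the algorithm takes an integer $K\ge1$. Let $H=2^d$ be the least power of two that is at least $8B^2/\epsilon$, and set
$$\kappa=\frac{\epsilon}{40n},\qquad\eta=\frac\kappa5,\qquad\zeta=\frac{\kappa}{64nB},\qquad\Lambda=\frac{(KH+1)B}{\zeta},\qquad\theta=\frac\zeta\Lambda,$$
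$$N=3n+2,\qquad T=H(|Z|+1)+1,\qquad M=K(|Z|+d+1).$$
With $L$ as in Section 3, let $\delta$ and $\tau$ be the largest powers of two such that
$$N\delta(3L)^N\le\frac{\eta}{2M},\qquad\frac{TN^2\tau}{\theta}\le\frac{\eta}{2M}.\tag{1}$$

### 4.1 Plans

Plans are defined for safe supports by induction on their *rank*. The only plan of rank 0 is to *abort*, which means following the fallback policy forever.

A *move* of rank $r$ from $X$ to $Y$ applies a control $u$ that is safe at $X$. The plan *ends* if the goal is reached, or if the observation $o$ satisfies $|X^{u,o}|=1$. For each $o$ with $|X^{u,o}|\ge2$, the move prescribes one of two things:

- continue with the next move, which is allowed only if $X^{u,o}=Y$, or
- switch to a specified plan of rank $r-1$ for $X^{u,o}$.

There is also an *idle* move from $X$ to $X$, which does nothing. A plan of rank $r$ for $X$ is a sequence of $H$ moves of rank $r$ with matching safe supports, starting at $X$ and followed by abort.

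Let $S_0$ be the set of states $i$ such that $\{i\}$ is safe. For a plan $\pi$ of rank $K$ for $\{i\}$, let $c(\pi)\ge1$ be its expected cost when aborting is charged exactly $B$. For $j\in S_0$, let $p(\pi,j)$ be the probability that it ends at the certain belief $j$. Let $p(\pi,t)$ be the probability that it reaches the goal or aborts.

These data define a fully observable SSP on $S_0$ whose controls are plans. Let $V_K$ be its optimal cost. A plan with only idle moves shows that $V_K\le B$.

### 4.2 The Matrix of a Plan

We use absorbing *exits*: the goal $t$, an exit $\langle j\rangle$ for each $j\in S_0$, and an exit $*$ that records cost. A charge of $y$ is represented by a jump to $*$ with probability $y/\Lambda$. Every matrix below has the exits among its rows and columns.

The abort matrix $F_X$ sends each state of $X$ to $*$ with probability $B/\Lambda$, and to $t$ otherwise. The matrix of an idle move is the identity.

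The matrix of any other move is a product $DQ_1\cdots Q_{|Z|}$, which handles one observation at a time. It uses a *pending* copy of $S$ for states whose observation has not yet been handled.

- $D$ sends $i\in X$ to $*$ with probability $g(i,u)/\Lambda$. Otherwise it sends $i$ to $t$ or to a pending state, according to $p(i,u,\cdot)$.
- $Q_o$ is the identity on $Y$ and on the exits. It releases the pending state $j$ with probability $q(j,u,o)/\sum_{o'\ge o}q(j,u,o')$, where $0/0=1$, and otherwise leaves it pending.

A released state $j\in X^{u,o}$ goes to $\langle j\rangle$ if $X^{u,o}=\{j\}$, and to $j\in Y$ if the move continues. If the move switches, it goes to an exit drawn from row $j$ of the matrix of the new plan. A released state $j\notin X^{u,o}$, which occurs with probability zero, goes to $t$. The last factor releases every pending state, so it needs no pending columns.

The matrix of a plan is the product of the matrices of its moves and the final abort matrix. It is a product of at most $T$ stochastic matrices with at most $N$ rows and columns, and its own columns are the exits.

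### 4.3 The Grid

The grid is built from the floating-point numbers
$$\mathbb F=\{0\}\cup\{m\delta2^{-k}:\ m,k\text{ integers},\ 1\le m\delta<2,\ \tau\le2^{-k}\le1\}.$$
The rounding $[A]$ of a stochastic matrix $A$ is computed row by row. Take the first largest entry, round every other entry down to $\mathbb F$, and add the removed mass to the chosen entry. That entry is at least $1/N$ and gains at most $\delta+N\tau$. Therefore
$$\big|[A]-A\big|\le N\delta\min\{A,[A]\}+N\tau.\tag{2}$$

Given a probability distribution $\tilde a$ on the exits, we read off a cost and transition probabilities:
$$\tilde c=\Lambda\tilde a(*),\qquad\tilde p(j)=\tilde a(\langle j\rangle),\qquad\tilde p(t)=\tilde a(t)+\tilde a(*).\tag{3}$$

---

**Algorithm 1: A grid-based algorithm for SSPs in belief space.**

All supports range over safe sets. Duplicate matrices are removed after every rounding, and each matrix keeps a record of one way in which it was produced.

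1. Set $\mathcal C_0(X)=\{F_X\}$.
2. For $r=1,\dots,K$:
   - (a) Let $\mathcal A_0(X,Y)$ consist of the identity, if $X=Y$, and all matrices $[\cdots[[DQ_1]Q_2]\cdots Q_{|Z|}]$ of moves from $X$ to $Y$ whose switches use matrices in $\mathcal C_{r-1}$. Build these one factor at a time.
   - (b) For $l=1,\dots,d$, let $\mathcal A_l(X,Y)$ consist of all $[AA']$ with $A\in\mathcal A_{l-1}(X,X')$ and $A'\in\mathcal A_{l-1}(X',Y)$ for some $X'$.
   - (c) Let $\mathcal C_r(X)$ consist of all $[AF_Y]$ with $A\in\mathcal A_d(X,Y)$ for some $Y$.
3. Form the SSP on $S_0$ whose controls at $i$ are the matrices in $\mathcal C_K(\{i\})$, read through (3). Find its optimal cost $\tilde V$ and an optimal stationary policy by linear programming.
4. Return $\tilde V$ and the following policy: at a certain belief $i$, run the plan recorded for the matrix chosen at $i$, and repeat whenever a plan ends at a certain belief.

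---

### 4.4 Optimality Guarantees and Complexity

The *rounded matrix* of a plan is obtained by evaluating its product in the order of Step 2, with the same roundings. By induction, $\mathcal C_r(X)$ is exactly the set of rounded matrices of the plans of rank $r$ for $X$. The record of each member describes one plan with that rounded matrix.

**Lemma 6** *Let $\pi$ be a plan of rank $K$ for $\{i\}$, with data $(c,p)$. Let $(\tilde c,\tilde p)$ be read from its rounded matrix. Then*
$$e^{-\kappa}\le\tilde c/c\le e^\kappa,\qquad|\tilde p-p|\le\kappa\min\{p,\tilde p\}+4\zeta .$$

Proof: Let $C$ and $\tilde C$ be the exact and rounded matrices of a plan of rank $r$. We claim that, for every payoff $f$ on the exits with values in $[\theta,1]$ and every row $j$,
$$\big|\ln(\tilde Cf)(j)-\ln(Cf)(j)\big|\le r\eta/K.\tag{4}$$
This is trivial for $r=0$. For $r>0$, first replace the matrix $C'$ of each plan of rank $r-1$ by its rounded matrix. The number $(Cf)(j)$ is a nonnegative combination of entries of $f$ and of the vectors $C'f$, with coefficients that do not depend on the $C'$. So its logarithm changes by at most $(r-1)\eta/K$.

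The remaining roundings can be done in $|Z|+d+1$ stages. There is one stage for each observation, performed in all $H$ moves at once, one for each level of doubling, and one for the abort. In each stage we multiply some adjacent factors, which changes nothing, and then round the results. By (1), (2) and Corollary 4, a stage changes the logarithm by at most $\eta/M$, *however many factors it rounds*. This proves (4).

Let $a$ and $\tilde a$ be row $i$ of the exact and rounded matrices of $\pi$. Apply (4) to the payoff that equals 1 on one exit and $\theta$ on the others. This gives, for every exit,
$$|\tilde a-a|\le(e^\eta-1)\Big(\min\{a,\tilde a\}+\frac{\theta}{1-\theta}\Big)\le2\eta\min\{a,\tilde a\}+\theta.\tag{5}$$

Let $(c',p')$ be read from $a$ through (3). The total charge $y$ of any run of $\pi$ is at most $(KH+1)B=\zeta\Lambda$. Along that run, the probability of a jump to $*$ lies between $(1-\zeta)y/\Lambda$ and $y/\Lambda\le\zeta$. Hence
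$$(1-\zeta)c\le c'\le c,\qquad|p'-p|\le\zeta .$$

Now combine these bounds with (5), using $\Lambda\theta=\zeta\le\eta$ and $c\ge1$. We get $(1-4\eta)c\le\tilde c\le(1+3\eta)c$, and
$$|\tilde p-p|\le2\eta\min\{p,\tilde p\}+2\eta\zeta+2\theta+\zeta .$$
Both statements follow, since $\kappa=5\eta\le1/40$ and $\theta\le\zeta$. □

The next guarantee holds for every problem and every $K$.

**Theorem 7** *The expected cost $J$ of the policy returned by Algorithm 1 satisfies*
$$J\le e^{\epsilon/8}\tilde V\le e^{\epsilon/4}V_K$$
*on $S_0$. The running time is $\mathrm{poly}(\ell)\,(K|Z|/\epsilon)^{O(n^2)}L^{O(n^3)}$, where $L=O(\log(nBK|Z|/\epsilon))$.*

Proof: Choose for each $i\in S_0$ a plan, so that together these plans attain $V_K\le B$. Their rounded matrices are controls in Step 3. By Lemmas 5 and 6, using them costs at most $e^{5n\kappa}V_K=e^{\epsilon/8}V_K$. Thus $\tilde V\le e^{\epsilon/8}V_K\le2B$. In particular, the SSP of Step 3 has positive costs and a proper policy, so linear programming solves it.

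Next apply Lemma 5 in the opposite direction, from the matrices chosen in Step 3 to their recorded plans. This is allowed because Lemma 6 is symmetric and $\tilde c\ge e^{-\kappa}\ge1/2$. The expected total charge of the returned policy is therefore at most $e^{\epsilon/8}\tilde V$. Its true cost is no larger, since an abort costs at most $B$ in expectation.

For the running time, (1) gives $\log(1/\tau)=O(L)$ and $1/\delta\le(K|Z|/\epsilon)L^{O(n)}$. So $|\mathbb F|\le(K|Z|/\epsilon)L^{O(n)}$. Every matrix that is rounded has at most $n$ rows besides the exits. Hence every set has $O(G)$ members, where
$$G=\big(N|\mathbb F|^N\big)^n\le(K|Z|/\epsilon)^{O(n^2)}L^{O(n^3)},$$
and each grid entry has $O(\log\frac1{\delta\tau})$ bits. Step 2 computes $O(M\,8^n|U|\,G^2)$ matrix products. The linear program has at most $n$ variables and $O(nG)$ constraints. □

Proof of Theorem 2: Finiteness is decided by Lemma 1. If $\{1\}$ is safe, run Algorithm 1 with $K=2R\lceil\log_2(8B/\epsilon)\rceil$. The time bound follows from Theorem 7. It remains to compare $V_K$ with $J^*$.

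For a relevant certain belief $i$, define a plan $\pi_i$ of rank $K$ that imitates $\mu^*$. It continues on the observations that lead to the expected belief. After a surprise, it switches to the imitation of next lower rank. If a belief has no uncertain successor, the remaining moves are idle.

This plan aborts only if the episode lasts more than $H$ steps or contains $K$ surprises. The first event has probability at most $B/H\le\epsilon/(8B)$. From any relevant belief, the probability of $2R$ further surprises in the episode is at most $1/2$. By the strong Markov property, the second event has probability at most $2^{-K/(2R)}\le\epsilon/(8B)$.

So aborting contributes at most $\epsilon/4$ to $c(\pi_i)$. Since $\pi_i$ agrees with $\mu^*$ until it ends or aborts, and $c(\pi_i)\ge1$,
$$J^*(i)\ \ge\ (1-\epsilon/4)\,c(\pi_i)+\sum_{j\in S_0}p(\pi_i,j)\,J^*(j).$$
Every $j$ that has positive weight here is relevant. Iterating gives $V_K(1)\le J^*(1)/(1-\epsilon/4)$. By Theorem 7,
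$$J^*(1)\le J(1)\le e^{\epsilon/8}\tilde V(1)\le\frac{e^{\epsilon/4}}{1-\epsilon/4}\,J^*(1)\le(1+\epsilon)J^*(1).$$
Thus the policy and the estimate $\tilde V(1)$ are both as required. □

## 5. Consequences

Say that sensing is *all-or-nothing* if, for each control, every observation except at most one is emitted by at most one state. This class includes:

- conformant problems, which have no sensing,
- problems with exact but costly inspections (Hansen, 1994),
- exact sensors that fail with a state-dependent probability, and
- the family with doubly exponential cost constructed by Chatterjee et al. (2016).

In such a problem a belief has at most one uncertain successor, so there are no surprises. Theorem 2 and Lemma 1 give the following.

**Corollary 8** *For each fixed $n$, problems with all-or-nothing sensing have a fully polynomial approximation scheme: a $(1+\epsilon)$-optimal policy can be computed in time $\mathrm{poly}(\ell,1/\epsilon)$. With arbitrary sensing, the time is $\mathrm{poly}(\ell,R,1/\epsilon)$, where $R$ is any given bound on the entropy of the belief sequence in an episode from a relevant belief.*

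When $n$ is part of the input, $L$ is at most exponential, and so is $L^{O(n^3)}$. The optimal cost can therefore be approximated exponentially faster than an optimal policy can be simulated.

**Corollary 9** *Let $n$ be unrestricted, and let $\epsilon$ and a surprise bound $R$ be given in binary. Approximating $J^*(1)$ within a factor $1+\epsilon$ can be done in exponential time, and is EXPTIME-hard.*

Proof: The upper bound is Theorem 2. For hardness, it is EXPTIME-complete to decide whether a POMDP can avoid a set of bad states with probability 1 (Chatterjee, Doyen, & Henzinger, 2010). Make the bad states absorbing and give every step cost 1. Let every other state move to $t$ with probability $1/2$, and otherwise behave as before. Then $J^*(1)=2$ if the bad states can be avoided, and in that case $R=1$ is a surprise bound. Otherwise $J^*(1)=\infty$. □

The method also applies to discounted problems. Suppose that costs lie in $[0,1]$ and the discount factor is $\alpha$. Add 1 to each cost and move to $t$ with probability $1-\alpha$ at each step, as in Bonet and Geffner (2009). Then $B=2/(1-\alpha)$. For fixed $n$, Theorem 2 achieves error $\epsilon$ in the normalized value $(1-\alpha)J^*$ in time polynomial in $\ell$, $R$, $1/\epsilon$ and $\log\frac1{1-\alpha}$.

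For probabilistic automata, the best acceptance probability cannot be approximated at all when word lengths are unrestricted (Madani, Hanks, & Condon, 2003). With a bound on the length, only its logarithm matters.

**Corollary 10** *Given a probabilistic automaton with $n$ states and description length $\ell$, and $d\ge2$, the maximum acceptance probability over words of length at most $2^d$ can be computed within $\epsilon$ in time $\mathrm{poly}(\ell)\,\epsilon^{-O(n^2)}d^{O(n^3)}$.*

Proof: Start from the letter matrices and the identity, and run Step 2(b). Give accepting states payoff 1 and other states payoff $\theta=1/2$, and take $T=2^d$, so that $L=O(d)$. By (2) and Corollary 4, we can choose $1/\delta\le d^{O(n)}/\epsilon$ and $\log(1/\tau)=O(d+\log(n/\epsilon))$ so that the $d$ stages change the payoff of every word by at most $\epsilon/2$. Maximize over the resulting grid matrices. □

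The algorithms of Bonet (n.d.) report a policy as a graph, with a control at each node and an edge for each observation. No placement of grid points gives a graph of the size that Corollary 8 would require.

**Example:** There are two states, one observation and two controls. *Wait* costs 1 and moves state 1 to state 2 with probability $1/m$, leaving the state unchanged otherwise. *Stop* leads to the goal, at cost $m^2$ from state 1 and cost 1 from state 2. The input has length $O(\log m)$.

Waiting $\lceil m\ln m\rceil$ times and then stopping costs at most $m\ln m+m+2$. A policy graph with at most $m/2$ nodes either waits forever or stops after fewer than $m/2$ waits. In both cases it costs at least $m^2/2$. So every constant-factor approximation by a policy graph has exponential size, while Algorithm 1 runs in polynomial time. □

## 6. Conclusions

We have shown that the horizon affects the cost of approximate planning only through its logarithm, once the number of surprises is accounted for. The grid that achieves this keeps supports apart, as Bonet's does, but it is spaced logarithmically and its points are transition matrices. For problems with few surprises, the result is an exponential improvement over earlier guarantees, both for a fixed number of states and in general.

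The result has limits. The dependence on $R$ is polynomial, so nothing is gained when noisy and informative observations arrive throughout a long episode. We do not know whether this dependence can also be made polylogarithmic. If it can, then relative approximation of every SSP in belief space is in EXPTIME. We also do not know whether polynomial space suffices for conformant problems.

Finally, the exponent $O(n^3)$ makes the worst-case bound impractical, and we have run no experiments. Algorithm 1 stores only the grid points that some plan produces, so its behavior with a coarser grid is worth testing.

## References

Bertsekas, D. (1995). *Dynamic Programming and Optimal Control*. Athena Scientific.

Bonet, B. (n.d.). New grid-based algorithms for partially observable Markov decision processes: Theory and practice. Manuscript, University of California, Los Angeles.

Bonet, B., & Geffner, H. (2009). Solving POMDPs: RTDP-Bel vs. point-based algorithms. In *Proc. IJCAI*.

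Brody, J., & Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. In *Proc. FOCS*.

Cassandra, A., Littman, M., & Zhang, N. (1997). Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *Proc. UAI*.

Chatterjee, K., Chmelík, M., Gupta, R., & Kanodia, A. (2016). Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, *234*. arXiv:1411.3880.

Chatterjee, K., Doyen, L., & Henzinger, T. (2010). Qualitative analysis of partially-observable Markov decision processes. In *Proc. MFCS*. arXiv:0909.1645.

Chattopadhyay, E., Hatami, P., Reingold, O., & Tal, A. (2018). Improved pseudorandomness for unordered branching programs through local monotonicity. In *Proc. STOC*.

Even-Dar, E., Kakade, S., & Mansour, Y. (2005). Planning in POMDPs using multiplicity automata. In *Proc. UAI*.

Hansen, E. (1994). Cost-effective sensing during plan execution. In *Proc. AAAI*.

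Horák, K., Bošanský, B., & Chatterjee, K. (2018). Goal-HSVI: Heuristic search value iteration for goal POMDPs. In *Proc. IJCAI*.

Ibarra, O., & Kim, C. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, *22*.

Lovejoy, W. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, *39*.

Madani, O., Hanks, S., & Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, *147*.

O'Cinneide, C. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, *65*.

Silver, D., & Ciosek, K. (2012). Compositional planning using optimal option models. In *Proc. ICML*.

Smallwood, R., & Sondik, E. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, *21*.

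Steinberger, J. (2013). The distinguishability of product distributions by read-once branching programs. In *Proc. IEEE Conference on Computational Complexity*.
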